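\documentclass[final]{siamltex}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{remark}[theorem]{Remark}
\def\ii{\mathrm{i}}
\def\RE{\mathrm{Re}}
\def\smin{\sigma_{\min}}
\def\smax{\sigma_{\max}}

\title{Singular Values and the Mixing Effect in the HSS Method for Finite Element Approximations of Convection-Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The classical convergence bound for the Hermitian/Skew-Hermitian splitting (HSS) method ignores the skew-Hermitian part, although convection is observed to accelerate the method. We quantify this effect for linear Finite Elements on quasi-uniform, possibly unstructured, meshes of size $h$, with divergence-free convection of strength $q$ and $qh$ bounded. With parameter $\alpha$, the worst-case number of steps needed to halve the error, in the natural norm of the method, is at least of order $\alpha/\smin+\smax/\alpha$, where $\smin,\smax$ are the extreme singular values of the whole matrix. We prove a matching upper bound for all bounded fields if $q^2h$ is bounded, and for a generic smooth field on a simply connected polygon in the full range of $q$. In these cases the best parameter is of order $\sqrt{\smin\smax}$ and the best count is of order $\sqrt{\smax/\smin}$. An example shows that the upper bound needs some restriction. For averaged iterates it holds for every matrix with positive definite real part.
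\end{abstract}

\section{Introduction}
Consider the convection-diffusion problem
\begin{equation}\label{pde}
\left\{\begin{array}{l}
Lu:=\mathrm{div}(-a(\mathbf x)\nabla u+q\beta(\mathbf x)u)=f,\quad \mathbf x\in\Omega,\\
u_{|\partial\Omega}=0,
\end{array}\right.
\end{equation}
where $\mathrm{div}\,\beta=0$ and $q$ is the P\'eclet number. Its Finite Element (FE) matrix has positive definite real part. Hence the HSS method of Bai, Golub and Ng \cite{BGN} and its preconditioned form (PHSS) \cite{BGST} converge for every parameter $\alpha>0$.

The classical bound involves only the Hermitian part. For HSS it predicts $O(h^{-1})$ iterations, whatever the convection. Much faster convergence for large $q$ was already observed in \cite{BGN}, with a parameter far from the one that minimizes the bound. Bertaccini et al.\ \cite{BGST} and Russo and Tablino Possio \cite[\S3]{RT}, whose paper is our starting point, attribute the acceleration to a ``mixing up effect'' of the skew-Hermitian part. We ask how large this effect is, which flows produce it, and which parameter exploits it.

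Optimal parameters are known for certain two-by-two block matrices \cite{BGL} and, by Fourier analysis, for a model saddle point problem \cite{BGG}. For general matrices there are estimates based on surrogate criteria \cite{Hu,ZM}, and a qualitative convergence criterion for a singular Hermitian part \cite{BGL2}. We know of no earlier two-sided estimate of the iteration count for (\ref{pde}) in terms of $\alpha$, $h$ and $q$.

We consider quasi-uniform meshes with $qh$ bounded, and diagonal preconditioners comparable to a multiple of the identity. This includes the original HSS method. Let $N(\alpha)$ be the number of steps needed to halve every error in the natural norm of the method. Our subject is the law
\begin{equation}\label{law}
N(\alpha)\asymp\frac{\alpha}{\smin}+\frac{\smax}{\alpha}\qquad\text{for all }\alpha>0,
\end{equation}
in which the singular values of the whole matrix replace the eigenvalues of its Hermitian part. We prove the lower bound with no further assumption. We prove the upper bound
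\begin{itemize}
\item for all bounded fields, with uniform constants, if $q^2h$ is bounded, and hence for every fixed problem on all fine meshes (Theorem \ref{main});
\item in the full range of $q$ for several classes of smooth fields, which include the generic field on a simply connected polygon (Theorem \ref{flows}, Corollary \ref{generic}).
\end{itemize}
For a generic planar field there are three possibilities. The best count is of order $h^{-1}$ if the flow has a vortex, $h^{-1}\sqrt{\log q/q}$ if it has saddles only, and $h^{-1}q^{-1/2}$ if it has no stagnation point. The upper bound is not uniform over all bounded fields in the full range (Proposition \ref{counter}), but it becomes so if the iterates are averaged (Theorem \ref{alg}).

The mechanism is the enhanced dissipation of \cite{BHN,CKRZ}. We borrow the resolvent approach of Wei \cite{Wei} and the escape functions of scattering theory \cite{GS,SZ}. The main difficulty is that, at the best parameter, an HSS step is not close to a step of the parabolic flow: on high frequencies the diffusive half-step is nearly a reflection.

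Section \ref{fem} fixes the discretization. Section \ref{phss} proves algebraic bounds valid for any preconditioner. Section \ref{prec} compares the FE matrix with the differential operator. Section \ref{anal} contains the main estimates, and section \ref{tests} applies them to specific flows. Section \ref{concl} discusses costs and open questions.

\section{Finite Element approximation}\label{fem}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope, and fix $C_0\ge1$. Let $\mathcal T_h=\{K\}$ be a conforming simplicial mesh whose elements have diameter at most $C_0h$ and contain a ball of radius $h/C_0$. The coefficients are real and measurable, with
\begin{equation}\label{hyp}
C_0^{-1}\le a\le C_0,\qquad |\beta|\le C_0,\qquad \mathrm{div}\,\beta=0,\qquad 2\le q\le C_0/h .
\end{equation}
Unless otherwise stated, the constants in $\lesssim$ and $\asymp$ depend only on $\Omega$ and $C_0$. We write $\|\cdot\|_\Omega$ and $\|\cdot\|_K$ for $L^2$ norms. On the complex space $H^1_0(\Omega)$ the form of $L$ is
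\[
\mathcal A(u,v)=\int_\Omega a\nabla u\cdot\nabla\bar v+q(\beta\cdot\nabla u)\bar v
=\int_\Omega a\nabla u\cdot\nabla\bar v-qu\,\beta\cdot\nabla\bar v .
\]
Let $\varphi_i$ be the piecewise linear hat functions. Those of the $n\ge1$ internal nodes span $V_h\subset H^1_0(\Omega)$, which we identify with $\mathbb C^n$. The FE matrix is $(A_n)_{ij}=\mathcal A(\varphi_j,\varphi_i)$. Its Hermitian part is the diffusion matrix and its skew-Hermitian part is the convection matrix.

Put $\sigma(q)=\|L^{-1}\|_{L^2\to L^2}^{-1}$. For every $u\in H^1_0(\Omega)$ with $\|u\|_\Omega=1$,
\begin{equation}\label{test}
1\lesssim\sigma(q)\lesssim\|\nabla u\|_\Omega^2+q\|\beta\cdot\nabla u\|_\Omega .
\end{equation}
The first bound follows from the Poincar\'e inequality. For the second, let $v=(L^*)^{-1}u$. Then $\|\nabla v\|_\Omega^2\lesssim\|v\|_\Omega\le1/\sigma(q)$, and it suffices to estimate the two terms of $\mathcal A(u,v)=1$.

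\section{Preconditioned HSS method}\label{phss}
In this section $A_n$ is any matrix with positive definite real part and $P_n$ is any Hermitian positive definite matrix. Norms, adjoints and singular values refer to the inner product $(u,v)=v^HP_nu$. Write
\[
A=P_n^{-1}A_n=H+S,\qquad H=H^*,\quad S=-S^*,\qquad H[v]=(Hv,v).
\]
The PHSS iteration for $A_nx=b$ is
\[
\left\{\begin{array}{lcl}
(\alpha+H)x^{k+1/2}&=&(\alpha-S)x^k+P_n^{-1}b,\\
(\alpha+S)x^{k+1}&=&(\alpha-H)x^{k+1/2}+P_n^{-1}b.
\end{array}\right.
\]
Let $M$ be its iteration matrix. As in \cite{BGN}, we measure an error $e$ by the natural norm $\|(\alpha+S)e\|$. This replaces $M$ by
\[
T=(\alpha+S)M(\alpha+S)^{-1}=(\alpha-H)(\alpha+H)^{-1}U,
\]
where $U=(\alpha-S)(\alpha+S)^{-1}$ is unitary. Define
\[
N(\alpha)=\min\{k:\|T^k\|\le1/2\}.
\]
Reducing every error by $2^{-j}$ takes between $N(\alpha)$ and $jN(\alpha)$ steps. Let $\smin,\smax$ be the extreme singular values of $A$, and put
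\[
\Lambda=\|H\|,\qquad Q=\|SH^{-1/2}\|,\qquad \psi=\min_{\omega\in\mathbb R}\smin(A+\ii\omega).
\]
Testing with an eigenvector of $S$ gives $\psi\le\Lambda$.

\begin{theorem}\emph{\cite{BGN,BGST}}\label{classic}
We have $\|T\|=\max_{\lambda}|\alpha-\lambda|/(\alpha+\lambda)<1$, where $\lambda$ runs over the eigenvalues of $H$. Hence $N(\alpha)\le C(\alpha/\lambda_{\min}(H)+\Lambda/\alpha)$ with an absolute constant $C$.
\end{theorem}

Thus $S$ is visible only in the powers of $T$. We begin with lower bounds.

\begin{lemma}\label{lower}
We have $N(\alpha)\ge\alpha/(4\smin)$. For every unit eigenvector $w$ of $S$, also $N(\alpha)\ge1/(4\alpha\|H^{-1/2}w\|^2)$.
\end{lemma}
\begin{proof}
Write $N=N(\alpha)$. A direct computation gives
\begin{equation}\label{IT}
(I-T)(\alpha+S)=2\alpha(\alpha+H)^{-1}A.
\end{equation}
Take a unit $x$ with $\|Ax\|=\smin$ and put $v=(\alpha+S)x$. Then
\[
\alpha/2\le\|v\|/2\le\|(I-T^N)v\|\le N\|(I-T)v\|\le2N\smin .
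\]

Next put $w_k=T^kw$ and $y_k=\alpha(\alpha+H)^{-1}Uw_k$. Then $w_{k+1}=2y_k-Uw_k$ and $\|w_k\|^2-\|w_{k+1}\|^2=4H[y_k]/\alpha$, so that $\sum_kH[y_k]\le\alpha/4$. Since $w$ is an eigenvector of $U$, we have $|(w_{k+1},w)|\ge|(w_k,w)|-2|(y_k,w)|$. By the Cauchy--Schwarz inequality,
\[
\frac12\le2\sum_{k<N}|(y_k,w)|\le\sqrt{N\alpha}\,\|H^{-1/2}w\| .
\]
\end{proof}

The next lemma is a discrete form of the Plancherel argument in \cite{Wei}.

\begin{lemma}\label{res}
Let $R=\max_{|z|=1}\|(z-T)^{-1}\|$. Then $R/2\le N(\alpha)\le8R$.
\end{lemma}
\begin{proof}
For unit $w$ and $|z|=1$ we have $1/2\le\|(z^N-T^N)w\|\le N\|(z-T)w\|$, which is the first bound. By Parseval's identity, convolution with $(T^j)_{j\ge0}$ has norm at most $R$ on $\ell^2$. Apply it to $(w,Tw,\dots,T^{k-1}w,0,\dots)$. The entry of index $j\ge k$ of the result is $kT^jw$. Using $k\le j<2k$ gives $k^3\|T^{2k}w\|^2\le R^2k$. Hence $N\le2\lceil2R\rceil\le8R$, since $R\ge1/2$.
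\end{proof}

We now describe the vectors on which the resolvent is large.

\begin{lemma}\label{quasi}
Let $z=(\xi+\ii\eta)^2$ with $\xi^2+\eta^2=1$ and $\xi\ge0$. Suppose that a unit vector $w$ satisfies
\begin{equation}\label{small}
\varepsilon:=\|(z-T)w\|\le\frac1{100}\Big(1+\frac{\Lambda+Q^2}{\alpha}\Big)^{-1}.
\end{equation}
Then there are vectors $x,y,r$ such that, with $g=Hy/\alpha$ and $e=\ii\eta g+r$,
\begin{gather}
x=\xi y+e,\qquad Sx=-\alpha(\ii\eta y+\xi g-r),\label{q1}\\
\|r\|\le\varepsilon,\quad H[y]\le\alpha\varepsilon,\quad\|g\|^2\le\varepsilon\Lambda/\alpha,\quad 1/2\le\|y\|^2\le1,\label{q2}\\
|\eta|\le3|(Sy,y)|/\alpha+5\varepsilon\le1/2.\label{q3}
\end{gather}
\end{lemma}
\begin{proof}
Put $y=\alpha(\alpha+H)^{-1}Uw$. Then
\begin{equation}\label{half}
Uw=y+g,\qquad Tw=y-g,\qquad S(w+Uw)=\alpha(w-Uw).
\end{equation}
With $\zeta=\xi+\ii\eta$, $x=\zeta(w+Uw)/2$ and $r=\bar\zeta(z-T)w/2$, these identities give (\ref{q1}). The bounds (\ref{q2}) follow from
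\[
4(g,y)=1-\|Tw\|^2\le2\varepsilon,\quad \|g\|^2\le\frac\Lambda\alpha(g,y),\quad \|y\|^2=1-2(g,y)-\|g\|^2 .
\]
Pair the second equation of (\ref{q1}) with $y$, take imaginary parts, and use $(Sx,y)=-(x,Sy)$. This gives
\[
\alpha|\eta|\,\|y\|^2\le|(Sy,y)|+(|\eta|\,\|g\|+\varepsilon)\|Sy\|+\alpha\varepsilon .
\]
Here $\|g\|\le1/10$ and $\|Sy\|\le Q\sqrt{\alpha\varepsilon}\le\alpha/10$, and (\ref{q3}) follows.
\end{proof}

\begin{theorem}\label{alg}
With an absolute constant $C$, for all $\alpha>0$ and $k\ge1$,
\begin{gather}
N(\alpha)\le C\Big(\frac\alpha\psi+\frac\Lambda\alpha+\frac{Q^2}{\alpha}\sqrt{\frac\Lambda\psi}\Big),\label{algN}\\
\Big\|\frac1k\sum_{j<k}T^j\Big\|\le\frac1k\Big(1+\frac{2\alpha}{\smin}+\frac{3\Lambda}{\alpha}\Big).\label{avg}
\end{gather}
\end{theorem}
\begin{proof}
For $B=A+\ii\omega$ with $\omega$ real, $H[v]=\RE(Bv,v)=\RE(B^*v,v)$. Therefore
\begin{equation}\label{acc}
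\|H^{1/2}B^{-1}\|^2,\ \|B^{-1}H^{1/2}\|^2\le\|B^{-1}\|,\qquad\|H^{1/2}B^{-1}H^{1/2}\|\le1 .
\end{equation}
Choose $z,w$ with $\varepsilon=1/R$. If (\ref{small}) holds, then (\ref{q1}) reads
\[
\xi By=\alpha r-Se,\qquad\omega=\alpha\eta/\xi .
\]
By (\ref{q2}) and (\ref{q3}), $\xi\ge1/2$ and $\|e\|\le C\varepsilon(1+Q\sqrt\Lambda/\alpha)$. By (\ref{acc}), $\|B^{-1}S\|\le Q/\sqrt\psi$. Apply $B^{-1}$ and use $\|y\|^2\ge1/2$. Including the case where (\ref{small}) fails, we obtain
\[
R\le C\Big(\frac\alpha\psi+\frac Q{\sqrt\psi}+\frac{Q^2}\alpha\sqrt{\frac\Lambda\psi}+1+\frac{\Lambda+Q^2}\alpha\Big).
\]
Now $Q/\sqrt\psi\le\alpha/\psi+Q^2/\alpha$, $\psi\le\Lambda$, and $1\le\alpha/\psi+\Lambda/\alpha$. Lemma \ref{res} gives (\ref{algN}).

By (\ref{IT}), $2\alpha(I-T)^{-1}=(\alpha+H)+(\alpha-H)A^{-1}(\alpha+H)$. By (\ref{acc}), its norm is at most $\alpha+2\Lambda+\alpha^2/\smin+2\alpha\sqrt{\Lambda/\smin}$. Since $\sum_{j<k}T^j=(I-T^k)(I-T)^{-1}$, this proves (\ref{avg}).
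\end{proof}

\begin{remark}\rm
By (\ref{avg}), the mean of $O(\alpha/\smin+\smax/\alpha)$ iterates always halves the error, and one may restart from it. Restarted averaging is a familiar device in optimization \cite{AHLL}. For the plain iteration, (\ref{law}) is not an algebraic fact. If $A=\mathrm{diag}(\delta+\ii,1)$ and $\delta\to0$, then $\smax/\smin\to1$, while $\min_\alpha N(\alpha)$ is of order $\delta^{-1/2}$.
\end{remark}

\section{Preconditioning strategy}\label{prec}
From now on $A_n$ is the FE matrix and
\begin{equation}\label{P}
P_n=\mathrm{diag}(p_i),\qquad C_0^{-1}h^d\le p_i\le C_0h^d .
\end{equation}
The choice $P_n=h^dI$ is the original HSS method with parameter $\alpha h^d$. The lumped mass matrix and the Jacobi choice $h^2\mathrm{diag}(A_n)$ are also covered.

We use the standard estimates on quasi-uniform meshes \cite{BS}. For $v\in V_h$ they give $\|v\|\asymp\|v\|_\Omega$, $H[v]\asymp\|\nabla v\|_\Omega^2$ and $h\|\nabla v\|_K\lesssim\|v\|_K$. Hence
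\begin{equation}\label{std}
\lambda_{\min}(H)\asymp1,\qquad Q\lesssim q,\qquad\smax\asymp\Lambda\asymp h^{-2}.
\end{equation}
The $L^2$ projection $\Pi$ onto $V_h$ satisfies $\|u-\Pi u\|_\Omega+h\|\nabla\Pi u\|_\Omega\lesssim h\|\nabla u\|_\Omega$. Since $qh\le C_0$, the two expressions of $\mathcal A$ give, for $u,v\in H^1_0(\Omega)$,
\begin{equation}\label{cons}
|\mathcal A(u,v-\Pi v)|+|\mathcal A(u-\Pi u,v)|\lesssim\|\nabla u\|_\Omega\|\nabla v\|_\Omega .
\end{equation}

The matrix $A_n$ need not obey a maximum principle. The next lemma uses that of $L$ instead.

\begin{lemma}\label{comp}
Under \emph{(\ref{hyp})} and \emph{(\ref{P})}, $\psi\asymp\smin\asymp\sigma(q)$.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma(q)$. As $\psi\le\smin$, it suffices to prove $\smin\lesssim\sigma\lesssim\psi$.

For the first bound we may assume that $\sigma h^2$ is small, because $\smin\lesssim h^{-2}$. Take $u$ with $\|u\|_\Omega=1$ and $\|Lu\|_\Omega=\sigma$. Then $\|\nabla u\|_\Omega^2\lesssim\sigma$, so $x=\Pi u$ has $\|x\|\asymp1$. The vector $v=(A^*)^{-1}x$ satisfies $\|v\|+H[v]\lesssim1/\smin$. By (\ref{cons}),
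\[
1\asymp\|x\|^2=\mathcal A(u,v)-\mathcal A(u-\Pi u,v)\lesssim\sigma/\smin+\sqrt{\sigma/\smin}.
\]

For the second bound, set $p_i=h^d$ at boundary nodes and $p=\sum_ip_i\varphi_i/\int_\Omega\varphi_i$, summed over all nodes. Then $p\asymp1$. Comparing $u\bar v$ with its nodal values on each element gives, for $u,v\in V_h$,
\begin{equation}\label{lump}
\Big|(u,v)-\int_\Omega pu\bar v\Big|\lesssim h(\|\nabla u\|_\Omega\|v\|_\Omega+\|u\|_\Omega\|\nabla v\|_\Omega).
\end{equation}
The semigroup $e^{-tp^{-1}L}$ on $L^2(p\,d\mathbf x)$ decays exponentially. By the weak maximum principle it preserves positivity \cite[Chaps.~2 and 4]{Ou}. Hence, for real $\omega$,
\[
|(L+\ii\omega p)^{-1}f|=\Big|\int_0^\infty e^{-\ii\omega t}e^{-tp^{-1}L}(f/p)\,dt\Big|\le L^{-1}|f|,
\]
and so $\|(L+\ii\omega p)^{-1}\|_{L^2\to L^2}\le1/\sigma$.

Choose $\omega$ and a unit $x\in V_h$ with $\|(A+\ii\omega)x\|=\psi$. Pairing with $x$ gives $H[x]\le\psi$ and $|\omega|\le\psi+Q\sqrt\psi$. Thus $h|\omega|\lesssim\sqrt\psi$. Let $v$ solve $(L+\ii\omega p)^*v=x$, so that $\|v\|_\Omega+\|\nabla v\|_\Omega^2\lesssim1/\sigma$. Then
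\begin{align*}
\|x\|_\Omega^2={}&((A+\ii\omega)x,\Pi v)+\mathcal A(x,v-\Pi v)\\
&+\ii\omega\int_\Omega px\,\overline{(v-\Pi v)}+\ii\omega\Big(\int_\Omega px\,\overline{\Pi v}-(x,\Pi v)\Big).
\end{align*}
By (\ref{cons}) and (\ref{lump}), the right side is $\lesssim\psi/\sigma+\sqrt{\psi/\sigma}$. Hence $\sigma\lesssim\psi$.
\end{proof}

\section{Spectral analysis and iteration counts in the case of unstructured meshes}\label{anal}

\begin{theorem}\label{main}
Under \emph{(\ref{hyp})} and \emph{(\ref{P})}, for every $\alpha>0$,
\[
N(\alpha)\gtrsim\frac\alpha{\smin}+\frac{\smax}\alpha\asymp\frac\alpha{\sigma(q)}+\frac1{\alpha h^2}.
\]
If also $q^2h\le C_0\sqrt{\sigma(q)}$, then the two-sided law \emph{(\ref{law})} holds. Whenever it holds, every minimizer of $N$ is of order $\sqrt{\smin\smax}$, and
\begin{equation}\label{opt}
\min_{\alpha>0}N(\alpha)\asymp\sqrt{\frac{\smax}{\smin}}\asymp\frac1{h\sqrt{\sigma(q)}}.
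\end{equation}
\end{theorem}
\begin{proof}
By Lemmas \ref{lower} and \ref{comp}, the lower bound follows once we find a unit eigenvector $w$ of $S$ with $\|H^{-1/2}w\|\lesssim h$. If $S=0$, take a top eigenvector of $H$.

Otherwise, note that $|S_{ij}|\lesssim\|S\|$. If node $i$ has no boundary neighbor, then $\sum_jS_{ij}=0$, so $(Sv)_i=\sum_jS_{ij}(v_j-v_i)$. If it has a boundary neighbor $l$, then $v_l=0$, so $(Sv)_i=\sum_jS_{ij}(v_j-v_l)$. In both cases $|(Sv)_i|\lesssim h\|S\|\max_{\mathrm{supp}\,\varphi_i}|\nabla v|$. Hence $Q\lesssim h\|S\|$. For an eigenvector whose eigenvalue has modulus $\|S\|$,
\[
\|H^{-1/2}w\|=\|H^{-1/2}Sw\|/\|S\|\le Q/\|S\|\lesssim h .
\]

The upper bound follows from (\ref{algN}) and Lemma \ref{comp}, since $Q^2\sqrt{\Lambda/\psi}\lesssim q^2/(h\sqrt{\sigma(q)})\lesssim h^{-2}$. The last claims follow by minimizing (\ref{law}).
\end{proof}

So the mixing effect gains the factor $\sqrt{\sigma(q)}$ over the classical count $h^{-1}$. At the classical parameter $\sqrt{\lambda_{\min}(H)\Lambda}\asymp h^{-1}$, it gains at most a constant.

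A \emph{first integral} is a nonzero $u\in H^1_0(\Omega)$ with $\beta\cdot\nabla u=0$. The following criterion and its compactness proof parallel those of \cite{BHN} for the principal eigenvalue of $L$.

\begin{corollary}
Fix $a$, $\beta$, and a family of meshes and preconditioners as above. Then
\[
\lim_{q\to\infty}\ \limsup_{h\to0}\ h\min_{\alpha>0}N(\alpha)=0
\]
if and only if $\beta$ has no first integral.
\end{corollary}
\begin{proof}
By (\ref{opt}), the limit vanishes exactly when $\sigma(q)\to\infty$. A first integral keeps $\sigma(q)$ bounded, by (\ref{test}). Conversely, let $\sigma(q_j)$ be bounded with $q_j\to\infty$. Take $u_j$ with $\|u_j\|_\Omega=1$ and $\|Lu_j\|_\Omega=\sigma(q_j)$. This sequence is bounded in $H^1_0$, and $\beta\cdot\nabla u_j=O(1/q_j)$ in $H^{-1}$. By Rellich's theorem, any weak limit point is a first integral.
\end{proof}

To reach $q\asymp h^{-1}$ we must remove the last term of (\ref{algN}). We do so with a commutator, which we analyze element by element.

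\begin{lemma}\label{local}
Let $m\in C^1(\overline\Omega)$ be real, let $G$ be the diagonal matrix of its nodal values $m_i$, and let $F=SG-GS$. Put $\ell_K=\sup_K|\nabla m|$ and $\mu_K=q\ell_K\sup_K|\beta|$. Then $G$ and $F$ are self-adjoint and, for $v\in V_h$,
\begin{gather*}
\|\nabla(Gv)-m\nabla v\|_K\lesssim\ell_K\|v\|_K,\qquad\|Fv\|^2\lesssim\sum_K\mu_K^2\|v\|_K^2,\\
\Big|(Fv,v)-q\int_\Omega(\beta\cdot\nabla m)|v|^2\Big|\lesssim h\sum_K\mu_K\|v\|_K\|\nabla v\|_K .
\end{gather*}
\end{lemma}
\begin{proof}
Self-adjointness holds because $P_n$ is diagonal. For the first estimate, subtract from $m$ one of its values on $K$ and use the inverse inequality. Next, $(Fv,u)=\sum_K\sum_{i,j}f^K_{ij}v_j\bar u_i$, where $i,j$ run over the vertices of $K$ and
\[
f_{ij}^K=\frac q2(m_j-m_i)\int_K\beta\cdot(\varphi_i\nabla\varphi_j-\varphi_j\nabla\varphi_i).
\]
The bound $|f^K_{ij}|\lesssim\mu_K|K|$ gives the second estimate.

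Let $m_h$ be the nodal interpolant of $m$. Then $\sum_{i,j}f^K_{ij}=q\int_K\beta\cdot\nabla m_h$. Comparing $v_j\bar v_i$ with $|v|^2$ on $K$ gives the third estimate with $m_h$ in place of $m$. Finally,
\[
q\int_\Omega\beta\cdot\nabla(m-m_h)\,|v|^2=-q\int_\Omega(m-m_h)\,\beta\cdot\nabla|v|^2
\]
obeys the same bound, since $|m-m_h|\lesssim h\ell_K$ on $K$.
\end{proof}

\begin{theorem}\label{escape}
Assume \emph{(\ref{hyp})} and \emph{(\ref{P})}, and let $\beta$ have Lipschitz constant at most $C_1$. Let $\gamma>0$ and let $m\in C^2(\overline\Omega)$ be real; both may depend on $q$. Suppose that $W=\beta\cdot\nabla m\ge0$ and
\begin{gather}
|m|+|\beta||\nabla m|+q^{-1}(|\nabla m|+|\nabla^2m|)\le C_1,\label{E1}\\
q|\beta|^2(1+|\nabla m|^2)+|\nabla m|^2\le C_1(1+qW),\label{E2}\\
\gamma\|v\|_\Omega^2\le C_1\mathcal E[v]\ \text{ on }H^1_0(\Omega),\quad\text{where }\mathcal E[v]=\int_\Omega|\nabla v|^2+qW|v|^2.\label{E3}
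\end{gather}
Then $\gamma\lesssim\smin$ and $N(\alpha)\lesssim\alpha/\gamma+\Lambda/\alpha$ for all $\alpha>0$, with constants depending also on $C_1$.
\end{theorem}
\begin{proof}
Since $qh\le C_0$, at every point of $K$ we have $\ell_K\lesssim1+|\nabla m|$ and $\mu_K\lesssim(1+q|\beta|)(1+|\nabla m|)$. Thus $\mu_K\lesssim q$, $\ell_K^2\lesssim1+qW$ and $\mu_K^2\lesssim q(1+qW)$. Lemma \ref{local}, (\ref{E2}) and the Poincar\'e inequality give
\begin{gather*}
\mathcal E[v]\le(Fv,v)+CH[v],\qquad\|F\|\lesssim q,\qquad\|Fv\|^2\lesssim q\,\mathcal E[v],\\
H[Gv]\lesssim\mathcal E[v],\qquad|(Sv,v)|^2\lesssim q\,\mathcal E[v]H[v].
\end{gather*}

Choose $z,w$ with $\varepsilon=1/R$. Suppose that $\varepsilon(1+\Lambda/\alpha)\le\theta$, for a small constant $\theta$ to be fixed. As $Q^2\lesssim q^2\lesssim\Lambda$, Lemma \ref{quasi} applies. Put $E=\mathcal E[y]$. By (\ref{q3}), $\eta^2\lesssim qE\varepsilon/\alpha+\varepsilon^2$. Hence
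\[
q\|e\|^2\lesssim q^2\Lambda\varepsilon^2E/\alpha^2+q\varepsilon^2\lesssim\theta^2E+\alpha\varepsilon .
\]
We estimate $(Fx,x)$ in two ways. First, (\ref{q1}) and $\xi^2+\eta^2=1$ give
\[
(Fx,x)=-2\RE(Sx,Gx)=2\RE(Hy,Gy)+O(\alpha\varepsilon)\lesssim\sqrt{\alpha\varepsilon E}+\alpha\varepsilon .
\]
Second, $x=\xi y+e$ with $\xi^2\ge3/4$, so
\[
(Fx,x)\ge\tfrac34E-C\big(\alpha\varepsilon+\sqrt{qE}\,\|e\|+q\|e\|^2\big).
\]
For $\theta$ small enough these three estimates imply $E\lesssim\alpha\varepsilon$. By (\ref{E3}), $R\lesssim\alpha/\gamma$.

In all cases, therefore, $N(\alpha)\lesssim1+\Lambda/\alpha+\alpha/\gamma$. Letting $\alpha\to\infty$ and using Lemma \ref{lower} gives $\gamma\lesssim\smin\lesssim\Lambda$. So the term $1$ can be dropped.
\end{proof}

\begin{remark}\rm
The choice of norm costs at most a logarithm. Lemma \ref{lower} also holds with $M$ in place of $T$ in the definition of $N$: in its proof, $\|(I-M^k)x\|\le\|(I-T^k)v\|/\alpha$ and $(M^kw,w)=(T^kw,w)$. Moreover, $\|M^k\|\le(1+\|S\|/\alpha)\|T^k\|$. At $\alpha=\sqrt{\smin\smax}$, the upper bounds thus hold in the norm $\|e\|$ with an extra factor $O(\log q)$.
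\end{remark}

\section{Test problems}\label{tests}
Until the last example, $\beta$ is a fixed smooth field on $\mathbb R^d$, compactly supported and divergence-free in $\Omega$. Constants may depend on $\beta$. Let $\Phi_t$ be its flow. An orbit is \emph{trapped} if it stays in $\overline\Omega$ for all $t\in\mathbb R$.

\begin{theorem}\label{flows}
Assume \emph{(\ref{hyp})} and \emph{(\ref{P})}. The law \emph{(\ref{law})} holds in the whole range $2\le q\le C_0/h$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\beta$ has a first integral;
\item[\rm(b)] $\beta$ has no trapped orbit;
\item[\rm(c)] $d=2$, and the trapped orbits are finitely many nondegenerate saddle points in $\Omega$, at least one;
\item[\rm(d)] $\Omega=(0,1)^2$ and $\beta=(x_2(1-x_2),0)$ in $\Omega$.
\end{itemize}
The orders of magnitude are as follows.
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
 & \rm(a) & \rm(b) & \rm(c) & \rm(d)\\
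\hline
$\smin$ & $1$ & $q$ & $q/\log q$ & $q^{2/3}$\\
best $\alpha$ & $h^{-1}$ & $h^{-1}q^{1/2}$ & $h^{-1}(q/\log q)^{1/2}$ & $h^{-1}q^{1/3}$\\
$\min_\alpha N$ & $h^{-1}$ & $h^{-1}q^{-1/2}$ & $h^{-1}(q/\log q)^{-1/2}$ & $h^{-1}q^{-1/3}$\\
\hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
In case (a), or if $q$ is bounded, (\ref{test}) gives $\sigma(q)\asymp1$ and Theorem \ref{classic} supplies the upper bound. So let $q$ be large and let $\gamma$ be the entry in the first row. It suffices to find $m$ as in Theorem \ref{escape} and to show $\sigma(q)\lesssim\gamma$.

\emph{Case} (b). If the orbit of $\mathbf p\in\overline\Omega$ is not trapped, choose $\tau\in\mathbb R$ with $\Phi_{-\tau}(\mathbf p)\notin\overline\Omega$. Take a smooth $\phi\ge0$ with $\phi(\mathbf p)>0$ and $\Phi_{-\tau}(\mathrm{supp}\,\phi)\cap\overline\Omega=\emptyset$. Then $m_{\mathbf p}=-\int_0^\tau\phi\circ\Phi_t\,dt$ satisfies $\beta\cdot\nabla m_{\mathbf p}=\phi$ on $\overline\Omega$. By compactness, a finite positive combination $m_0$ of such functions has $\beta\cdot\nabla m_0\ge1$. Take $m=m_0$. Any fixed $u$ in (\ref{test}) gives $\sigma(q)\lesssim q$.

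\emph{Case} (d). Take $m=x_1$, so that $W=|\beta|$ and (\ref{E1}), (\ref{E2}) hold. Outside the strips of width $q^{-1/3}$ along the walls, $qW\gtrsim q^{2/3}$. The Poincar\'e inequality in the strips gives (\ref{E3}). In (\ref{test}) use a multiple of $\phi(x_1)\phi(q^{1/3}x_2)$, with $0\ne\phi\in C_c^\infty(0,1)$.

\emph{Case} (c). Near each saddle choose affine coordinates $X=(r\cos\vartheta,r\sin\vartheta)$ in which $\beta=\nu(X_1,-X_2)+O(r^2)$ with $\nu>0$. Cut off $X_1^2-X_2^2$ near each saddle, and add large multiples of finitely many functions $m_{\mathbf p}$. This gives a smooth $m_0$ with $\beta\cdot\nabla m_0\gtrsim|\beta|^2$ on $\overline\Omega$.

We add a logarithmic correction, in the spirit of \cite{SZ}. For $r\le1$ put
\[
\Gamma(r)=\frac{\log(1+qr^2)}{\log q},\qquad m_1=\Gamma\cos2\vartheta,\qquad Z=r\Gamma'+\Gamma\sin^22\vartheta .
\]
The function $m_1\log q$ is a fixed smooth function of $\sqrt q\,X$ with bounded first and second derivatives. Also $r\Gamma'\le2\Gamma\lesssim\min(1,qr^2)$. Hence $r^2|\nabla m_1|^2\lesssim\Gamma Z$, and so
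\[
r^2|\nabla m_1|^2\lesssim Z\lesssim1,\qquad|\nabla m_1|^2\lesssim qZ .
\]
Moreover,
\[
(X_1\partial_1-X_2\partial_2)m_1=r\Gamma'\cos^22\vartheta+2\Gamma\sin^22\vartheta\ge Z/2 .
\]
The nonlinear part of $\beta$ contributes $O(r\sqrt Z)$, so $\beta\cdot\nabla m_1\ge\nu Z/4-Cr^2$.

Let $m$ be a large fixed multiple of $m_0$ plus the functions $m_1$, each cut off in a fixed neighborhood of its saddle. Then $W\gtrsim r^2+Z$ near the saddles. Elsewhere $W\gtrsim1$ and $|\nabla m|\lesssim1$. Thus (\ref{E1}) and (\ref{E2}) hold. Outside the discs $D=\{r<q^{-1/2}\}$ we have $W\gtrsim1/\log q$. The Poincar\'e inequality
\[
\|v\|_D^2\lesssim q^{-1}\|\nabla v\|_{2D}^2+\|v\|_{2D\setminus D}^2
\]
then gives (\ref{E3}) with $\gamma=q/\log q$.

It remains to bound $\sigma(q)$. Take a real smooth $u_0$ supported within distance $q^{-1/8}$ of a saddle, with $\|u_0\|_\Omega=1$ and $\|\nabla u_0\|_\Omega\lesssim q^{1/8}$. Put $\tau=\log q/(16\,\mathrm{Lip}\,\beta)$ and $u_t=u_0\circ\Phi_{-t}$. For $0\le t\le\tau$, the function $u_t$ is supported in $\Omega$, with $\|u_t\|_\Omega=1$ and $\|\nabla u_t\|_\Omega\lesssim q^{3/16}$. Define
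\[
u=\Big(\frac2\tau\int_0^\tau\sin^2(\pi t/\tau)\,u_t^2\,dt\Big)^{1/2}.
\]
Then $\|u\|_\Omega=1$ and $\|\nabla u\|_\Omega^2\lesssim q^{3/8}$. Since $\beta\cdot\nabla u_t^2=-\partial_tu_t^2$, integration by parts in $t$ and the Cauchy--Schwarz inequality give $\|\beta\cdot\nabla u\|_\Omega\le\pi/\tau$. By (\ref{test}), $\sigma(q)\lesssim q/\log q$.
\end{proof}

\begin{corollary}\label{generic}
Let $\Omega$ be a simply connected polygon and let $\beta=(\partial_2\Psi,-\partial_1\Psi)$ in $\overline\Omega$. Assume that the critical points of $\Psi$ in $\overline\Omega$ are nondegenerate, lie in $\Omega$, and have distinct values; this condition is open and dense. Then Theorem \emph{\ref{flows}} applies. Case \emph{(a)} occurs if $\Psi$ has a local extremum in $\Omega$, case \emph{(b)} if it has no critical point, and case \emph{(c)} otherwise.
\end{corollary}
\begin{proof}
Near an extremum, a suitable function of $\Psi$, extended by zero, is a first integral. Suppose instead that there is no extremum, and that a nonconstant orbit is trapped. By the Poincar\'e--Bendixson theorem, $\overline\Omega$ contains a periodic orbit or an orbit joining saddles. The latter is a loop, since the critical values are distinct. So $\Psi$ is constant on a Jordan curve and has an extremum inside it, a contradiction.
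\end{proof}

In our normalization, the empirical parameter of \cite{BGN} is of order $q/h$. A parameter of this order improves the spectral radius $\rho(M)$, but not the order of $N$. This reflects the gap between spectra and pseudospectra of convection-diffusion operators \cite{RTr}.

\begin{proposition}
In case \emph{(b)} there are constants $C_2,c>0$ such that $\alpha=C_2q/h$ gives $\rho(M)\le1-cqh$, whereas $N(\alpha)\asymp h^{-1}$.
\end{proposition}
\begin{proof}
The claim on $N$ follows from Theorem \ref{flows}. Apply Lemma \ref{local} to $m=e^{-\theta qm_0}$, with $0<\theta\le1$. On each element $m$ varies by a bounded factor, and $\ell_K+h\mu_K\lesssim\theta qm$. With $I_0=\int_\Omega m|y|^2$ and $I_1=\int_\Omega m|\nabla y|^2$, we get
\[
\RE(Ay,Gy)\ge C_0^{-1}I_1+\tfrac12\theta q^2I_0-C\theta q\sqrt{I_0I_1}\gtrsim I_1+q^2I_0
\]
for a small fixed $\theta$. For $g=Hy/\alpha$, the inverse inequality gives $(Gg,g)\lesssim I_1/(\alpha h)^2$. Hence
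\[
|(Sg,Gy)|\lesssim q\sum_K\|g\|_K\|\nabla(Gy)\|_K\lesssim C_2^{-1}(I_1+q^2I_0).
\]

Let $Tw=zw$ with $\|w\|=1$, and define $y,g$ as in (\ref{half}). If $\RE\,z\ge0$, then $t=(1-z)/(1+z)$ has $|t|\le1$, and (\ref{half}) gives $Ay=\alpha ty+tSg$. Pair this with $Gy$. For large $C_2$ we get $\RE\,t\gtrsim q^2/\alpha$, so $1-|z|^2=|1+z|^2\,\RE\,t\gtrsim qh$.

If $\RE\,z<0$, then $z/|z|$ has $\eta^2>1/2$. By (\ref{q3}), condition (\ref{small}) must fail for $\varepsilon=1-|z|$. Again $1-|z|\gtrsim qh$.
\end{proof}

Our last example shows that the extra hypothesis in Theorem \ref{main} cannot simply be deleted.

\begin{proposition}\label{counter}
There are problems on $\Omega=(-1,1)^3$ satisfying \emph{(\ref{hyp})} and \emph{(\ref{P})} with a fixed $C_0$, with fields depending on $h$, and parameters $\alpha$, for which $N(\alpha)/(\alpha/\smin+\smax/\alpha)$ is arbitrarily large.
\end{proposition}
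\begin{proof}
Use the uniform Kuhn mesh (six tetrahedra in each cube of side $h$), with $a=1$ and $P_n=h^3I$. Then $H$ is the seven-point Laplacian. Let $\chi(x_1)$ be piecewise linear with $\chi(jh)=(-1)^j$. For a fixed large $k$ put
\[
\alpha=k^{3/2}/h,\qquad q^3=9k^2\alpha^2,\qquad q\beta=(-qx_2,\ qx_1,\ q\chi+2k^3).
\]
As $h\to0$, we have $q\to\infty$ and $qh\to0$.

Test $Lu$ against $x_3u$ and take real parts. Since $\chi$ has a primitive of size $O(h)$, this gives $k^3\|u\|_\Omega^2\lesssim\|Lu\|_\Omega\|u\|_\Omega+\|\nabla u\|_\Omega^2\lesssim\|Lu\|_\Omega\|u\|_\Omega$. By Lemma \ref{comp},
\begin{equation}\label{pred}
\alpha/\smin+\smax/\alpha\lesssim k^{-3/2}/h .
\end{equation}

For fixed $u\in C_c^\infty(\Omega)$, we have at the nodes, with remainders depending on $u$ and $k$,
\begin{gather*}
Hu=-\Delta u+O(h),\qquad H(\chi u)=4h^{-2}\chi u+O(1),\\
Su=q(x_1\partial_2-x_2\partial_1)u+(2k^3+q\chi/3)\partial_3u+O(qh),\\
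S(\chi u)=(q/3)\partial_3u+q\chi\,\mathcal Du+O(1).
\end{gather*}
Here $\mathcal D$ is a fixed first order operator with smooth coefficients. The first two lines follow from Taylor's formula and $\int_{-1}^1(1-2|t|)(1-|t|)\,dt=1/3$.

For the third line, an affine field $b_0$ contributes the entries $h^{-1}b_0(\mathbf x_i)\cdot c_j+e_j$ to $S_{i,i+j}$, with constants $e_j$ and $c_j=-c_{-j}$. Thus $\sum_j(-1)^{j_1}c_j=0$, the terms of order $h^{-1}$ cancel, and Taylor's formula yields $\mathcal D$. On each tetrahedron, $\partial_3$ is the difference quotient along its vertical edge. So the field $(0,0,q\chi)$ contributes $cq\,\partial_3u+O(qh)$ for a constant $c$. Skew-symmetry and the second line force $c=1/3$.

Now fix a nonzero $u_0=(x_1+\ii x_2)\phi(x_1^2+x_2^2,x_3)\in C_c^\infty(\Omega)$, and set
\begin{gather*}
u=e^{\ii kx_3}u_0,\qquad u_1=-\partial_3u/3,\qquad u_2=9\ii k^2\mathcal Du_1,\\
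y=u+\tfrac14h^2\chi(qu_1+u_2),\qquad\omega=-q-k^4 .
\end{gather*}
Then $Hy=-\Delta u+\chi(qu_1+u_2)+O(h)$ and $SHy=q^2(\partial_3u_1/3+\chi\mathcal Du_1)+O(q)$. Therefore
\begin{align*}
s:=(A+\ii\omega)y+\ii\omega\alpha^{-2}SHy
&=(-\Delta+2k^3\partial_3+\ii k^2\partial_3^2-\ii k^4)u+o(1)\\
&=-\Delta u+\ii k^2e^{\ii kx_3}\partial_3^2u_0+o(1).
\end{align*}
For small $h$ we thus have $\|s\|\lesssim k^2$ and $\|y\|\asymp1$, with constants independent of $k$.

Put $t=\ii\omega/\alpha$, $g=Hy/\alpha$ and $w=(I+S/\alpha)(y+tg)$. Then
\[
w=(1-t)(y-g)+s/\alpha,\qquad Uw=(1+t)(y+g)-s/\alpha .
\]
Hence $\|w\|\gtrsim1$, and $\|(z-T)w\|\le2\|s\|/\alpha$ for the unimodular number $z=(1+t)/(1-t)$. Lemma \ref{res} gives $N(\alpha)\gtrsim\alpha/k^2=k^{-1/2}/h$. This exceeds (\ref{pred}) by a factor of order $k$.
\end{proof}

\section{Complexity issues and perspectives}\label{concl}
Where (\ref{law}) holds, it prescribes $\alpha\asymp\sqrt{\sigma(q)}/h$. By Lemma \ref{comp}, $\sigma(q)$ can be estimated once, on any admissible mesh with $qh$ bounded.

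The gain is limited. Since $\sigma(q)\lesssim q$, Theorem \ref{main} gives $N(\alpha)\gtrsim h^{-1/2}$ for every field and parameter under (\ref{hyp}) and (\ref{P}). Case (b) with $q\asymp h^{-1}$ attains this bound. So the mixing effect alone never yields a mesh-independent count. That requires a preconditioner outside the class (\ref{P}), such as the scaled Laplacian of \cite{RT}. Of our results, only those of section \ref{phss} apply to such preconditioners.

We have counted outer steps with exact inner solves. We have not treated inexact solves, graded meshes, or $\mathrm{div}\,\beta\ne0$. The uniform law holds for $q\lesssim h^{-1/2}$, while the example of Proposition \ref{counter} has $q$ equal to a large multiple of $h^{-2/3}$. The exact threshold is open. It is also open whether (\ref{law}) holds in the full range for every fixed smooth field.

\end{document}
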